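# A Universal Logarithmic Trend in Stock Prices Driven by Fuzzy Opinion Networks with Real Price Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Wang's fuzzy opinion network model of a stock market under the real price reference scheme. In this scheme an investor's uncertainty grows with the distance between his expected price and the market price, and returns carry i.i.d. Gaussian noise. The expected log price was asserted to converge. We prove that it diverges, at a rate containing none of the parameters of the model, provided that at least one investor is not a follower (one who trades only near his own expected price). The expected log return at time $t$ is then $1/t+O(t^{-1-\delta})$ for some $\delta>0$, so $E\ln p_t=\ln t+\text{constant}+o(1)$. Yet on almost every path the total impact $D$ of the investors on the log price is finite. Under the same condition we prove a second parameter-free law, $P(D>x)=2/x+O(x^{-1-\delta})$. Both laws allow arbitrary confidence bounds, contrarians and manipulators. If all investors are followers, the expected log price converges.

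## I. Introduction

An investor who believes that a stock has a certain value buys below that value and sells above it. If the market keeps disagreeing with him, he loses confidence and trades less. His influence on the price therefore fades, at a speed determined by the price itself. How far can a community of such investors move the price before their influence is gone?

Several models connect prices to interacting opinions, for example [3] and [7]. The question can be posed precisely in the model of Wang [12], because there every opinion carries its own uncertainty. That model builds on the fuzzy opinion networks of Wang and Mendel [13] and the bounded confidence rule of Hegselmann and Krause [8]. Under its Real Price Reference scheme, the uncertainties accumulate the errors of the expected prices, and demand is inversely proportional to uncertainty.

Theorem 5(c) of [12] asserts that $E\ln p_t$ always converges in this scheme. Its proof argues that $E\ln p_{t+\tau}-E\ln p_t\to0$ for each fixed $\tau$, and concludes that the sequence is Cauchy. The harmonic series shows that this inference is invalid. We show that the harmonic series is in fact what the model produces. If at least one investor is not a follower, which is always so in the setting of that theorem, then

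$$E\ln\frac{p_{t+1}}{p_t}\sim\frac1t,\qquad P(D>x)\sim\frac2x,\tag{1}$$

where $D$ is the sum of all excess demands over all time. The constants 1 and 2 do not depend on the number of investors, their strengths, their network or the volatility. We know of no earlier result on the distribution of $D$, and of no correction to the assertion in [12].

The closest probabilistic work is of two kinds. The first concerns walks with vanishing drift. Menshikov and Volkov [10] studied recurrence when the drift is a prescribed function of position and time. Ben-Ari, Merle and Roitershtein [2] proved limit theorems when a restoring drift weakens with the number of visits to the origin. Here the drift weakens with an exponential functional of the path, and (1) is caused by rare paths that an invariance principle does not detect.

The second kind concerns exponential functionals of walks with independent steps [9], [14] and the associated critical affine recursion. The invariant measure of that recursion was constructed by Babillot, Bougerol and Elie [1]. It is asymptotically flat on the logarithmic scale, as shown by Buraczewski [5] and by Brofferio, Buraczewski and Damek [4]; see [6] for error terms. Our Lemma 3 is a normalized finite-time form of this flatness, and its proof borrows the Poisson equation idea from [4], [5]. Our contribution is the pair of laws (1) for the coupled system, in which the exponential functional acts back on the walk through a changing network.

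Section II states the model. Section III describes the growth of the uncertainties, Section IV presents the main theorems, and Section V draws three consequences. Section VI concludes. The proofs of the lemmas and theorems are collected in the Appendix.

## II. The Price Dynamic Model

Investor $i\in\{1,\dots,n\}$ holds a Gaussian fuzzy opinion with center $\bar p_{i,t}$, his expected price, and width $\sigma_{i,t}$, his uncertainty. The following model is that of [12], with the different types of traders allowed in the same market.

**The Model with Real Price Reference:** Let $a_i>0$, $b>0$ and $d_i\in[0,1]$, and let $p_0,\bar p_{i,0},\sigma_{i,0}$ be positive constants. Let $\varepsilon_t$ be i.i.d. $N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$. The log price $Y_t=\ln p_t$ and the opinions evolve by

$$Y_{t+1}=Y_t+\mu_t+\varepsilon_t,\qquad \mu_t=\sum_{i=1}^n\frac{I_{t,i}\,a_i(\ln\bar p_{i,t}-Y_t)}{\sigma_{i,t}},\tag{2}$$

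$$\bar p_{i,t+1}=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\bar p_{j,t},\tag{3}$$

$$\sigma_{i,t+1}=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\sigma_{j,t}+b\,|\bar p_{i,t}-p_t|,\tag{4}$$

where

$$N_i(t)=\Big\{j:\ \exp\Big(-\frac{(\bar p_{i,t}-\bar p_{j,t})^2}{(\sigma_{i,t}+\sigma_{j,t})^2}\Big)\ge d_i\Big\}\tag{5}$$

and the trading indicators $I_{t,i}$ are specified next. ∎

**Definition 1:** Each investor has one of three fixed types, where $c_i>0$ is a constant.

- An *ordinary investor* has $I_{t,i}=1$.
- A *contrarian* has $I_{t,i}=\mathbf 1\{|\ln\bar p_{i,t}-Y_t|>c_i\}$.
- A *follower* has $I_{t,i}=\mathbf 1\{|\ln\bar p_{i,t}-Y_t|<c_i\}$.

We write $\mathcal I$ for the set of investors who are not followers. An investor with $d_i=1$ is also called a *manipulator*; his expected price never changes. ∎

Our proofs apply equally if one sets $N_i(t)=\{i\}$ for manipulators, as in Theorem 6 of [12].

**Definition 2:** Let $S_t=\sum_{r<t}\varepsilon_r$, so that $p_t^{\rm RW}=p_0e^{S_t}$ is the price without investors. The *price impact* up to time $t$ is

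$$D_t=\sum_{r<t}\mu_r=\ln\big(p_t/p_t^{\rm RW}\big).\tag{6}$$

Its limit $D$ is the *total price impact*. ∎

The letters $C,c,\delta$ denote positive constants that may depend on the parameters and initial data and may change from line to line. The symbol $\tilde O$ allows an extra factor $(\ln t)^C$. We put $x^\pm=\max(\pm x,0)$ and $E[X;\mathcal E]=E[X\mathbf 1_{\mathcal E}]$. The information generated by the noise before time $t$ is $\mathcal F_t$.

## III. The Evolution of the Uncertainties

By (3), all expected prices stay in $[p_-,p_+]$, where $p_-=\min_i\bar p_{i,0}$ and $p_+=\max_i\bar p_{i,0}$. The uncertainties are governed by the accumulated price. Put

$$\underline\sigma_t=\min_i\sigma_{i,t},\qquad H_t=\sum_{r<t}(1+p_r),\qquad L_t=\ln H_t\quad(t\ge1).$$

From (2),

$$|\mu_t|\le C(1+|Y_t|)/\underline\sigma_t,\qquad \mu_t^-\le C(1+Y_t^+)/\underline\sigma_t.\tag{7}$$

**Lemma 1:** There is a random integer $\zeta\ge1$ with $P(\zeta>k)\le Ce^{-ck}$ such that the following hold.

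(a) For $t\ge\zeta$, we have $\underline\sigma_t\ge cH_t$, $\sum_{r<t}|\varepsilon_r|\le Ct$ and $\max_{r\le t}|Y_r|\le Ct$.

(b) For all $t$, we have $\underline\sigma_{t+1}\ge\max(\underline\sigma_t,cp_t)$ and $Y_{t+1}\le Y_t^++C(1+\max_{r\le t}|\varepsilon_r|)$.

(c) For $t,y\ge1$, we have $P(L_t\le y)\le Cyt^{-1/2}+Ce^{-c\sqrt y}$.

(d) $E[(1+Y_t^+)/\underline\sigma_t]=\tilde O(t^{-3/2})$ and $P\big(\sum_{r\ge t}|\mu_r|>1/t\big)=\tilde O(t^{-1/2})$. ∎

Choose a constant $\sigma_*$ so large that $\underline\sigma_t\ge\sigma_*$ forces $N_i(t)=\{1,\dots,n\}$ for every $i$ with $d_i<1$. Let $T_*$ be the first time that $\underline\sigma_t\ge\sigma_*$. Lemma 1 gives $T_*\le\zeta+C$. The next lemma reduces the effect of the network to one random vector.

**Lemma 2:** The limits $v_i=\lim_t\bar p_{i,t}$ exist, and $v=(v_1,\dots,v_n)$ is $\mathcal F_{T_*}$-measurable. For all $i$ and $t$,

$$\Big|\sigma_{i,t}-b\Big(\sum_{r<t}p_r+tv_i\Big)\Big|\le C\Big(1+T_*+\sum_{r<t}\min(p_r,1)\Big).\tag{8}$$

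∎

We also need the distribution of the accumulated price of a pure random walk, with each path weighted by the depth at which it ends. Call $\psi:\mathbb R\to\mathbb R$ *$(C_0,\kappa)$-admissible*, where $C_0,\kappa>0$, if it is $C_0$-Lipschitz and $|\psi(y)|\le C_0e^{-\kappa|y|}$.

**Lemma 3:** Let $\psi$ be $(C_0,\kappa)$-admissible. For $m\ge1$ put

$$Q_m=\ln\sum_{j<m}e^{S_j},\qquad F_m(x)=E[-S_m\,\psi(Q_m-x)].$$

Then $|F_m(x)|\le C(1+x^+)$ for all $x$, and

$$\Big|F_m(x)-\int\psi\Big|\le C\big(e^{-cx}+m^{-1/21}\big)\qquad(0\le x\le m^{1/20}).\tag{9}$$

The constants depend only on $C_0$, $\kappa$ and $\sigma_\varepsilon$. ∎

## IV. The Expected Log Price and the Total Price Impact

**Theorem 1:** Consider the model (2)–(5).

(a) If at least one investor is not a follower, there are $\delta>0$ and $C_*\in\mathbb R$ such that

$$E\ln\frac{p_{t+1}}{p_t}=\frac1t+O(t^{-1-\delta}),\qquad E\ln p_t=\ln t+C_*+O(t^{-\delta}).\tag{10}$$

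(b) If all investors are followers, then $E\ln p_t$ converges to a finite limit, with error $\tilde O(t^{-1/2})$. ∎

In case (a), the geometric mean $\exp(E\ln p_t)$ of the price grows linearly in time, although no investor ever expects a price above $p_+$. The next theorem shows that the growth comes from the tail of the distribution of the impact.

**Theorem 2:** In the model (2)–(5), $\sum_t|\mu_t|<\infty$ almost surely and $E\sum_t\mu_t^-<\infty$. Thus $p_t/p_t^{\rm RW}\to e^D$ almost surely, with $D$ finite and $ED^-<\infty$.

(a) If at least one investor is not a follower, there is $\delta>0$ such that

$$P(D>x)=\frac2x+O(x^{-1-\delta})\qquad(x\to\infty).\tag{11}$$

(b) If all investors are followers, then $E|D|<\infty$. ∎

Here is an informal account of why the parameters disappear. Suppose that the accumulated price has reached $K$ and a long slump begins. After $j$ steps of the slump, (8) gives $\sigma_{i,t}\approx b(K+jv_i)$. The followers have stopped trading. Buying by the others reduces the expected depth of the slump by the factor $\Phi(j/K)$, where

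$$\Phi(\tau)=\prod_{i\in\mathcal I}(1+v_i\tau)^{-a_i/(bv_i)}.\tag{12}$$

If $\mathcal I\ne\emptyset$, then $\Phi(\infty)=0$. The investors therefore buy back the whole expected depth, however weak they are, on a time scale proportional to $K$.

By Lemma 3, each unit interval of values of $\ln K$ carries one unit of expected depth. By time $t$, the range $\ln K\le\ln t$ has been bought back, which gives (10). A slump lasting a time of order $K$ has depth of order $\sqrt K$, which accounts for the factor 2 in (11).

## V. Examples

**Example 1** (Monte Carlo averages): Assume $\mathcal I\ne\emptyset$ and average $\ln(p_t/p_t^{\rm RW})$ over $k$ independent runs. By Theorem 2 this average converges almost surely as $t\to\infty$, so a long experiment of this kind suggests convergence. However, its limit satisfies

$$\frac1k\sum_{j=1}^kD^{(j)}=2\ln k+O_P(1)\qquad(k\to\infty).\tag{13}$$

To prove this, fix $A\ge1$. By (11), some $D^{(j)}$ exceeds $Ak$ with probability at most $C/A$. The variable $\min(D^+,Ak)$ has mean $2\ln(Ak)+O(1)$ and second moment $O(Ak)$. Chebyshev's inequality and $ED^-<\infty$ now give (13). ∎

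**Example 2** (One contrarian): In a market of followers the expected log price converges. Add one contrarian, with strength $a_i$ as small and threshold $c_i$ as large as desired. By Theorem 1 the expected log price now grows like $\ln t$, with the same leading term as in a market of many strong ordinary investors. ∎

**Example 3** (The scale on which errors are measured): Take one ordinary investor and replace the input in (4) by $b|\bar p^{\,\alpha}-p_t^\alpha|$, where $\alpha\ne0$. Then $p_t^\alpha$ obeys the original model with noise $\alpha\varepsilon_t$, so

$$E\ln p_t=\alpha^{-1}\ln t+\text{constant}+o(1).$$

For $\alpha=-1$, the investor measures his errors in shares per dollar, and the expected log price tends to $-\infty$. ∎

## VI. Concluding Remarks

Under Real Price Reference, demand responds to errors in the log price, while uncertainty accumulates errors in the price itself. A large rise therefore destroys confidence much faster than an equally large fall, and investors keep buying in slumps long after they would have stopped selling in booms. Unless all investors are followers, this asymmetry gives an expected log return asymptotic to $1/t$ and a total impact with tail $2/x$.

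Only the leading terms are universal. The constant $C_*$, our error exponents, and the time needed for the asymptotics to become accurate depend on the parameters, and we have not determined them. Our proofs also use Gaussian noise. Whether the same laws hold for other noise of finite variance is left open.

## Appendix

A quantity is called *negligible* if it is $O(t^{-k})$ for every $k$. Whenever we discard an event of negligible probability, the integrand has $L^2$ norm bounded by a power of $t$, so the error is negligible by the Cauchy–Schwarz inequality.

**Proof of Lemma 1:** Let $J=[p_-/2,2p_+]$, and let $\nu_t$ count the times $r<t$ with $p_r\notin J$. From (4),

$$\underline\sigma_{t+1}\ge\underline\sigma_t+c(1+p_t)\mathbf 1\{p_t\notin J\}.\tag{A1}$$

This gives the first claim of (b), and also $\underline\sigma_t\ge c\max(\nu_t,H_t-Ct)$.

Write $\mu_t=G_t(y_t-Y_t)$, where $G_t=\sum_iI_{t,i}a_i/\sigma_{i,t}\le C$ and $y_t\in[\ln p_-,\ln p_+]$. If $G_t\le1$, then $Y_{t+1}-\varepsilon_t$ lies between $Y_t$ and $y_t$. If $G_t>1$, then $\nu_t\le C$, so either $t\le C$ or the price was in $J$ within the last $C$ steps. A bounded number of iterations of $|Y_{r+1}|\le C(1+|Y_r|)+|\varepsilon_r|$ then gives $|Y_{t+1}|\le C(1+\max_{r\le t}|\varepsilon_r|)$. These two cases prove (b). By induction they also give

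$$|Y_t|\le C\Big(1+\sum_{r<t}|\varepsilon_r|\Big).$$

Given $\mathcal F_t$, the variable $Y_{t+1}$ is Gaussian with variance $\sigma_\varepsilon^2$, so $P(p_{t+1}\notin J\mid\mathcal F_t)\ge c$. By the Azuma and Chernoff bounds, the inequalities $\nu_t\ge ct$ and $\sum_{r<t}|\varepsilon_r|\le Ct$, with suitable constants, fail with probability at most $Ce^{-ct}$. Let $\zeta$ be the least positive integer from which both hold forever. This proves (a).

For $r\ge\zeta$, use (7), part (a), and the inequality $\ln(1+x/H)\ge H^{-1}\ln(1+x)$ for $H\ge1$, $x\ge0$. They give

$$\mu_r^-\le C\ln(2+p_r)/H_r\le C(L_{r+1}-L_r).$$

For $r<\zeta$ we have $\mu_r^-\le C\zeta$. Since $S_r=Y_r-Y_0-D_r$ and $Y_r\le L_t$ for $r<t$, it follows that

$$\max_{r<t}S_r\le C(\zeta^2+L_t).$$

Part (c) now follows from the tail bound for $\zeta$ and the classical estimate for centered walks of finite positive variance [9]:

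$$P\Big(\max_{r<m}S_r\le y\Big)\le C(1+y)m^{-1/2}\qquad(y\ge0).\tag{A2}$$

Outside an event of negligible probability, (a), (b) and $L_t\ge\ln t$ give $(1+Y_t^+)/\underline\sigma_t\le CL_te^{-L_t}$. This is negligible if $L_t>(\ln t)^4$ and is $\tilde O(1/t)$ otherwise. Thus (c) proves the first claim of (d).

For the second claim, apply (c) at the times $2^jt$. Except with probability $\tilde O(t^{-1/2})$, we have $\zeta\le t$ and $L_r>(\ln(r/2))^4$ for all $r\ge t$. Then $|\mu_r|\le Cre^{-(\ln(r/2))^4}$ for all $r\ge t$, and the sum is below $1/t$ for large $t$. ∎

**Proof of Lemma 2:** From time $T_*$ on, every investor with $d_i<1$ averages over the whole market. After one step these investors share an expected price. If there is no manipulator, that price stays constant. Otherwise it approaches the mean of the manipulators' expected prices with ratio at most $1-1/n$. Hence $v$ is determined at time $T_*$, and in vector notation

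$$\|\bar p_t-v\|_\infty\le Ce^{-c(t-T_*)^+}.$$

In particular, $\sum_t\|\bar p_{t+1}-\bar p_t\|_\infty$ and $\sup_t t\|\bar p_t-v\|_\infty$ are at most $C(1+T_*)$.

Let $A_t$ be the stochastic averaging matrix in (3) and (4), and put $\xi_{i,t}=\sigma_{i,t}-bt\bar p_{i,t}-b\sum_{r<t}p_r$. Since $|x-y|=x+y-2\min(x,y)$,

$$\xi_{i,t+1}=(A_t\xi_t)_i+b(\bar p_{i,t}-\bar p_{i,t+1})-2b\min(\bar p_{i,t},p_t).$$

A stochastic matrix does not increase the maximum norm. Summing over time proves (8). ∎

**Proof of Lemma 3:** *Step 1: the maximum.* Put $M_m=\max_{j<m}S_j$, so that $0\le M_m\le Q_m\le M_m+\ln m$. Let $\tau$ be the first time that $S$ exceeds $y\ge0$. Optional stopping gives

$$E[-S_m;M_m\le y]=E[S_\tau;\tau<m].$$

The mean excess of a centered Gaussian variable over a nonnegative threshold, given that it exceeds the threshold, is bounded uniformly in the threshold. The right side therefore lies between $yP(\tau<m)$ and $y+C$. Also $E[S_m^+;M_m\le y]\le(y+C)P(M_m\le y)$. With (A2), we obtain

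$$E[|S_m|;M_m\le y]\le C(1+y)\qquad(y\ge0),\tag{A3}$$

$$E[-S_m;M_m\le y]=y^++O(1),\quad E[S_m^+;M_m\le y]=O(1)\qquad(y\le Cm^{1/4}).\tag{A4}$$

The bound $|F_m(x)|\le C(1+x^+)$ follows from (A3) and the decay of $\psi$.

*Step 2: an approximate Poisson equation.* Let $x\ge0$, and let $\varphi$ be the density of $\varepsilon_0$. We compute $F_{m+1}(x)$ in two ways.

First remove the last step. By independence, $F_{m+1}(x)=E[-S_m\psi(Q_{m+1}-x)]$. Since $0\le Q_{m+1}-Q_m\le e^{S_m}$, admissibility gives

$$|\psi(Q_{m+1}-x)-\psi(Q_m-x)|\le C\min(1,e^{S_m/2})\,e^{-\kappa(Q_m-x)^+/2}.$$

Moreover $|S_m|\min(1,e^{S_m/2})\le1+Q_m+|\varepsilon_{m-1}|$, and $\varepsilon_{m-1}$ is independent of $Q_m$. By (A2),

$$|F_{m+1}(x)-F_m(x)|\le C(1+x)^2m^{-1/2}.$$

Next remove the first step. We have $S_{m+1}=\varepsilon_0+S_m'$ and $Q_{m+1}=\ln(1+e^{\varepsilon_0+Q_m'})$, where $(S_m',Q_m')$ is a copy of $(S_m,Q_m)$ independent of $\varepsilon_0$. By Cauchy–Schwarz and (A2), the term $E[\varepsilon_0\psi(Q_{m+1}-x)]$ is $O((1+x)^{1/2}m^{-1/4})$. Considering $y\ge x/2$ and $y<x/2$ separately shows that

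$$|\psi(\ln(1+e^y)-x)-\psi(y-x)|\le Ce^{-cx}e^{-cy^+}.$$

By (A3), the remaining term is therefore $(\varphi*F_m)(x)+O(e^{-cx})$.

Consequently the function $f=F_m-\varphi*F_m$ satisfies

$$|f(x)|\le C\big(e^{-cx}+(1+x)^2m^{-1/4}\big)\qquad(x\ge0).\tag{A5}$$

For $x<0$, Step 1 gives $|f(x)|\le C$.

*Step 3: $F_m$ is almost affine.* Let $\chi$ be the function with Fourier transform $\xi^2/(e^{\sigma_\varepsilon^2\xi^2/2}-1)$. This transform is analytic in a strip around the real axis and has Gaussian decay there, so $|\chi(y)|\le Ce^{-c|y|}$. Comparing transforms gives $\varphi''=\chi*\varphi-\chi$. Thus $U=\varphi*F_m$ satisfies $U''=-\chi*f$, and $U''$ also obeys a bound of the form (A5).

Put $N=m^{1/20}$, let $0\le x\le N$, and set $\alpha=U'(x+2N)$. Integrating twice and using $F_m=U+f$ gives

$$F_m(y)=F_m(x)+\alpha(y-x)+O(e^{-cx}+1/N)\qquad(x\le y\le x+2N).\tag{A6}$$

*Step 4: normalization.* Put $\bar\psi=\int\psi$ and $\Psi(z)=\int_z^\infty\psi$. Then

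$$\int_{-\infty}^yF_m=E[-S_m\Psi(Q_m-y)].$$

The difference $\Psi(Q_m-y)-\bar\psi\mathbf 1\{M_m\le y\}$ is bounded, and it is $O(1/m)$ unless $|M_m-y|\le(1+1/\kappa)\ln m$. For $0\le y\le3N$, (A4) bounds the integral of $|S_m|$ over this last event by $C\ln(2m)$. Hence

$$\int_{-\infty}^yF_m=\bar\psi\,y+O(\ln(2m))\qquad(0\le y\le3N).$$

The averages of $F_m$ over $[x,x+N]$ and $[x+N,x+2N]$ are thus both $\bar\psi+O(\ln(2m)/N)$. By (A6), three halves of the first average minus one half of the second equals $F_m(x)+O(e^{-cx}+1/N)$. This proves (9). ∎

**Construction of a Comparison Process:** Assume $\mathcal I\ne\emptyset$ and put $\gamma=\sum_{i\in\mathcal I}a_i/(bp_+)$. Uniformly in $v$, the function (12) satisfies

$$\frac{\Phi(\tau')}{\Phi(\tau)}\le C\Big(\frac{1+\tau}{1+\tau'}\Big)^\gamma\qquad(0\le\tau\le\tau').\tag{A7}$$

Fix any $\kappa$ with $0<\kappa\le\min(\gamma,1/2)$. For a large real parameter $t$, put

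$$u=\lceil t^{\kappa/20}\rceil,\qquad w=\lceil t^{1/4}\rceil,\qquad\Lambda=(\ln t)^4,\qquad K=H_u\ge u.$$

The event

$$\mathcal G=\{\zeta\le(\ln t)^2,\ |\varepsilon_r|\le(\ln t)^{2/3}\text{ for all }r\le t^2\}$$

fails with negligible probability. On it, Lemma 1(b) gives

$$Y_{r+1}\le Y_r^++o(\ln t)\qquad(r\le t^2).\tag{A8}$$

With the constants of Lemma 1(a), define the $\mathcal F_u$-measurable event

$$\Omega=\{T_*\le u,\ \underline\sigma_u\ge cK,\ |Y_u|\le Cu,\ L_u\le\Lambda\}.$$

On $\mathcal G$ it coincides with $\{L_u\le\Lambda\}$. By Lemma 1(c),

$$P(\Omega)\le P(L_u\le\Lambda)=\tilde O(u^{-1/2}).\tag{A9}$$

The end of the slump in progress at time $u$, and its depth, are

$$R=\min\{r\ge u:Y_r\ge-\Lambda\},\qquad X_r=(-Y_r-\Lambda)\mathbf 1\{R>r\}.$$

Enlarge the probability space and the filtration so that $-\varepsilon_r=\beta_r(1)$, where the $\beta_r$ are independent Brownian motions on $[0,1]$ with variance $\sigma_\varepsilon^2$. For $z\ge0$ put

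$$\Gamma_r(z)=(z+\beta_r(1))\,\mathbf 1\{z+\min\beta_r>0\}.$$

This function is nondecreasing in $z$ and has mean $z$. Hence

$$E|\Gamma_r(z)-\Gamma_r(z')|=|z-z'|.\tag{A10}$$

On $\Omega$ define, for $r\ge u$,

$$g_r=1-\frac{\Phi((r-u+1)/K)}{\Phi((r-u)/K)},\qquad \hat X_u=X_u,\qquad\hat X_{r+1}=\Gamma_r\big((1-g_r)\hat X_r\big),\qquad\hat\mu_r=g_r\hat X_r.$$

Off $\Omega$ put $\hat\mu_r=0$. We write $E_u$ for conditional expectation given $\mathcal F_u$. ∎

**Lemma 4:** We have $E[X_u;\Omega]=\tilde O(1)$. Uniformly for $w\le r\le t^2$,

$$E|\mu_r-\hat\mu_r|=\tilde O(u^{-1/2}/r).\tag{A11}$$

**Proof of Lemma 4:** *Step 1: after the slump.* Let $\theta\ge1$ be a stopping time, let $r\le t^2$, and put $\mathcal E=\{\theta\le r,\ L_\theta\le\Lambda\}$. Let $\theta'$ be the minimum of $r$ and the first $j\ge\theta$ with $Y_j>\Lambda$.

On $\mathcal E$ we have $Y_{\theta'-1}\le\Lambda$, so $Y_{\theta'}\le2\Lambda$ on $\mathcal E\cap\mathcal G$ by (A8). If also $L_r\le\Lambda$, then $\theta'=r$. Optional stopping of the martingale $Y_j-D_j$ between $\theta$ and $\theta'$ therefore gives, up to a negligible term,

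$$E[Y_r^-;\theta\le r,\ L_r\le\Lambda]\le E\Big[Y_\theta^-+2\Lambda+\sum_{j\ge\theta}\mu_j^-;\ \mathcal E\Big].\tag{A12}$$

Take $\theta=1$ and $r=u$. Then (7) and Lemma 1(d) give $E[X_u;\Omega]=\tilde O(1)$.

Next take $\theta=R$. By (A9) and Lemma 1(d), the right side of (A12) is $\tilde O(u^{-1/2})$. On $\mathcal G$ we have $\underline\sigma_r\ge cr$ for $r\ge u$, and $\mu_r$ is negligible if $L_r>\Lambda$. Splitting $1+|Y_r|=(1+Y_r^+)+Y_r^-$ in (7), and using Lemma 1(d) for the first part, gives

$$E\big[|\mu_r|;\ \Omega^c\cup\{R\le r\}\big]=\tilde O(u^{-1/2}/r).\tag{A13}$$

*Step 2: during the slump.* Work on $\Omega$, with $u\le r\le t^2$, and put $K_r=K+r-u\ge r$. On $\{R>r\}$, exactly the investors in $\mathcal I$ trade at time $r$. On the same event, (A1) and (8) give

$$\sigma_{i,r}\ge cK_r,\qquad\sigma_{i,r}=b\big(K+(r-u)v_i\big)+O(u).$$

From (12),

$$g_r=\sum_{i\in\mathcal I}\frac{a_i}{b(K+(r-u)v_i)}+O(K_r^{-2}).$$

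Thus, on $\{R>r\}$ and for large $t$,

$$0\le\mu_r\le X_r+1,\qquad|\mu_r-g_rX_r|\le C\Lambda/K_r+CuX_r/K_r^2.\tag{A14}$$

Put $z_r=(X_r-\mu_r)\mathbf 1\{R>r\}$, so that $X_{r+1}=(z_r-\varepsilon_r)^+\mathbf 1\{R>r\}$. Let

$$\eta_r=E_u[(z_r-\varepsilon_r)^-;R>r].$$

The integrand vanishes unless $R=r+1$, and it is at most $1+|\varepsilon_r|$. Hence

$$\sum_{u\le r\le t^2}\eta_r\le1+E\max_{r\le t^2}|\varepsilon_r|\le\Lambda.$$

We have $E_uX_{r+1}=E_uz_r+\eta_r\le E_uX_r+\eta_r$, so $E_uX_r\le Cu$. Furthermore, $X_{r+1}-\Gamma_r(z_r^+)$ is nonnegative, and its conditional mean is $E_uz_r+\eta_r-E_uz_r^+\le\eta_r$. Now (A10) and (A14) give

$$E_u|X_{r+1}-\hat X_{r+1}|\le(1-g_r)E_u|X_r-\hat X_r|+\eta_r+C\Lambda/K_r+Cu^2/K_r^2.$$

Iterate this inequality, using (A7) for the last term:

$$E_u|X_r-\hat X_r|\le C\Lambda\ln t+Cu^2\sum_{u\le j<r}K_j^{-2}(K_j/K_r)^\kappa\le C\Lambda\ln t+Cu^2r^{-\kappa}.$$

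For $r\ge w$ this is $\tilde O(1)$. Since $g_r\le C/r$, another use of (A14) gives

$$E_u\big|\mu_r\mathbf 1\{R>r\}-\hat\mu_r\big|=\tilde O(1/r)\quad\text{on }\Omega.$$

Together with (A9) and (A13), this proves (A11). ∎

**Lemma 5:** Let $\psi_v$, $v\in[p_-,p_+]^n$, be a measurable family of $(C_0,\kappa)$-admissible functions with a common integral $\bar\psi$. Uniformly for $|\ell-\ln t|\le1$,

$$E[X_u\psi_v(L_u-\ell);\Omega]=\bar\psi+O(t^{-\delta}).\tag{A15}$$

The constants depend on the family only through $C_0$ and $\kappa$.

**Proof of Lemma 5:** On $\mathcal G\cap\{L_u\le\Lambda\}$ we have $|X_u+Y_u|\le2\Lambda$. On $\{L_u>\Lambda\}$ the factor $\psi_v(L_u-\ell)$ is negligible. By (A9), the left side of (A15) equals

$$E[-Y_u\psi_v(L_u-\ell)]+\tilde O(u^{-1/2}).$$

Let $T$ be the first time $r$ with $Y_r\ge\frac14\ln t$. On $\{T\ge u\}$ we have $H_u\le t^{1/2}$, so this event contributes $O(ut^{-\kappa/2})$. By (A8), on $\mathcal G$ the event $\{T<u\}$ coincides with

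$$\mathcal B=\{T<u,\ Y_{T-1}\ge\tfrac15\ln t,\ Y_T\le\tfrac13\ln t\}\in\mathcal F_T.$$

Using (A9) once more, it suffices to evaluate $E[(Y_T-Y_u)\psi_v(L_u-\ell);\mathcal B]$.

On $\mathcal B$, Lemma 1(b) gives $\underline\sigma_r\ge ct^{1/5}$ for $r\ge T$. In particular $T_*\le T$, so $v$ is known at time $T$. Let $S'_j=S_{T+j}-S_T$ and $m=u-T$, and form $Q_m'$ from $S'$ as in Lemma 3. On $\mathcal B\cap\mathcal G$, (7) gives

$$Y_{T+j}=Y_T+S_j'+O(u^2t^{-1/5})\qquad(0\le j\le m),$$

$$H_u=O(t^{1/2})+\exp\big(Y_T+Q_m'+O(u^2t^{-1/5})\big).$$

If $Y_T+Q_m'\ge\frac34\ln t$, use the Lipschitz bound on $\psi_v$. Otherwise use its decay. In both cases,

$$|\psi_v(L_u-\ell)-\psi_v(Y_T+Q_m'-\ell)|\le C(u^2t^{-1/5}+t^{-\kappa/4}).$$

The walk $S'$ is independent of $\mathcal F_T$. Our expectation is therefore

$$E[F_{u-T}(\ell-Y_T);\mathcal B]+O(u^3t^{-1/5}+ut^{-\kappa/4}),$$

where $F$ is formed from $\psi_v$. By the choice of $u$, the error is $O(t^{-\delta})$.

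On $\mathcal B$ we have $\frac12\ln t\le\ell-Y_T\le\ln t$. By Lemma 3, the integrand is $\bar\psi+O(t^{-\delta})$ if $T\le u/2$, and is $O(\ln t)$ in all cases. Finally, Lemma 1(c) gives

$$P(T>u/2)\le P(L_{\lfloor u/2\rfloor}\le\Lambda)=\tilde O(u^{-1/2}).$$

This proves (A15). ∎

**Proof of Theorem 1:** (a) Put $\psi_v(y)=-e^{-y}\Phi'(e^{-y})$. With $\tau=e^{-y}$,

$$\psi_v(y)=\Phi(\tau)\sum_{i\in\mathcal I}\frac{a_i\tau}{b(1+v_i\tau)}\le C\min(\tau,\tau^{-\gamma}),\qquad|\psi_v'|\le C\psi_v.$$

The family is thus $(C,\kappa)$-admissible, and $\int\psi_v=\Phi(0)-\Phi(\infty)=1$ for every $v$.

On $\Omega$ we have $E_u\hat X_r=X_u\Phi((r-u)/K)$. For integer $t$ it follows that

$$E_u\hat\mu_t=X_u\Big[\Phi\Big(\frac{t-u}K\Big)-\Phi\Big(\frac{t-u+1}K\Big)\Big]=X_u\int_{t-u}^{t-u+1}\psi_v(L_u-\ln s)\,\frac{ds}s.$$

Lemma 5 gives $E\hat\mu_t=1/t+O(t^{-1-\delta})$, and Lemma 4 gives the same for $E\mu_t=E\ln(p_{t+1}/p_t)$. Summing over $t$ completes the proof of (10).

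(b) If all investors are followers, then $|\mu_t|\le C/\underline\sigma_t$. Lemma 1(d) gives $E|\mu_t|=\tilde O(t^{-3/2})$, which proves the claim. ∎

**Proof of Theorem 2:** The opening assertions follow from (7) and Lemma 1(d). Part (b) follows from the bound on $E|\mu_t|$ just proved.

For (a), let $\lambda\in[1,2]$ and $t=x^2$, and put $h_x(y)=\min(y,\lambda x)-\min(y,x)$. This function is 1-Lipschitz, takes values in $[0,x]$, and vanishes for $y\le x$. We shall prove that, uniformly in $\lambda$,

$$\int_x^{\lambda x}P(D>y)\,dy=Eh_x(D)=2\ln\lambda+O(t^{-\delta}).\tag{A16}$$

*Step 1: a test function.* Fix $v$. Let $\rho=-d\Phi$, which is a probability measure on $(0,\infty)$ with bounded density, and let

$$V(\tau)=\sigma_\varepsilon^2\int_0^\tau\Phi(s)^{-2}\,ds.$$

Take $\tau_*$ with law $\rho$ and an independent standard Brownian motion $\omega$ in $\mathbb R^3$. Let $B^*$ equal $|\omega|$ up to time $V(\tau_*)$, and continue it as a standard one-dimensional Brownian motion absorbed at zero. Put

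$$Z=\int B^*(V(\tau))\,\rho(d\tau).$$

We have $E[Z\mid\tau_*]\le\sqrt{3V(\tau_*)}\le C(1+\tau_*)^C$ and $P(\tau_*>s)\le Cs^{-\gamma}$. Hence $P(Z>y)\le Cy^{-c}$ for $y\ge1$.

For $0<s\le1$, on $\{\tau_*\ge s\}$ we have $Z\ge c\int_0^s|\omega(V(\tau))|\,d\tau$. By Jensen's inequality, the reciprocal of this integral has mean at most

$$s^{-2}\int_0^sE|\omega(V(\tau))|^{-1}d\tau\le Cs^{-3/2}.$$

Thus $P(Z<s^2)\le Cs^{1/2}$. Both tail bounds are uniform in $v$.

Put $q(y)=h_1(y)/y$ for $y>0$ and $q(0)=0$. Then $q$ is 1-Lipschitz, $|yq'(y)|\le1$ almost everywhere, and $0\le q(y)\le\mathbf 1\{y>1\}/y$. By the tail bounds, the functions

$$\psi_v(y)=E\,q(e^{y/2}Z)$$

are $(C,\kappa)$-admissible for a sufficiently small $\kappa$, uniformly in $v$ and $\lambda$. We use this $\kappa$ in the construction of the comparison process. Whatever the law of $Z$,

$$\int\psi_v=2\int_0^\infty\frac{h_1(y)}{y^2}\,dy=2\ln\lambda.\tag{A17}$$

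*Step 2: reduction to the comparison process.* Put $\Delta_1=\sum_{w\le r\le t^2}\hat\mu_r$. By Lemma 1(d), deleting the terms with $r>t^2$ from $D$ changes $Eh_x(D)$ by $\tilde O(x/t)$. Lemma 4 then gives

$$Eh_x(D)=Eh_x(D_w+\Delta_1)+O(t^{-\delta}).$$

On $\mathcal G$ we have $|D_w|\le Cw$. On $\mathcal G\cap\Omega$ we also have $\hat X_r\le X_u+\sum_{j<r}|\varepsilon_j|\le Cr$, so $\sum_{u\le r<w}\hat\mu_r\le Cw$ on $\mathcal G$. Replacing $D_w$ by this sum changes $h_x$ by at most $Cw$, and only if $\Delta_1>x/2$. Since $E_u\Delta_1\le X_u\mathbf 1_\Omega\le Cu$, the expected change is $O(uw/x)$.

Finally, $\hat X$ survives beyond time $t^2$ with probability $O(u/t)$, by the Brownian representation in Step 3. Adding the terms $\hat\mu_r$ with $r>t^2$ therefore costs $O(xu/t)$. We conclude that

$$Eh_x(D)=Eh_x(\hat\Delta)+O(t^{-\delta}),\qquad\hat\Delta=\sum_{r\ge u}\hat\mu_r.\tag{A18}$$

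*Step 3: passage to continuous time.* Condition on $\mathcal F_u$, work on $\Omega$, and put $z=X_u$. The recursion for $\hat X$ can be written as

$$\hat X_{u+j}=\Phi(j/K)B(V_j),\qquad V_j=\sigma_\varepsilon^2\sum_{k=1}^j\Phi(k/K)^{-2}\ge\sigma_\varepsilon^2j,$$

where $B$ is a standard Brownian motion started at $z$ and absorbed at zero. It survives to time $s$ with probability at most $z/\sqrt s$. We have

$$\hat\Delta=\int B(V_{\lfloor K\tau\rfloor})\,\rho(d\tau),$$

which we compare with $\Delta=\int B(KV(\tau))\,\rho(d\tau)$.

For $0<s\le s'$, the survival bound gives $E_u|B(s')-B(s)|\le z\sqrt{(s'-s)/s}$. The function $\Phi^{-2}$ is increasing and satisfies $\Phi(2\tau)^{-2}\le C\Phi(\tau)^{-2}$. For $K\tau\ge1$, the larger of $V_{\lfloor K\tau\rfloor}$ and $KV(\tau)$ is therefore at most $1+C/(K\tau)$ times the smaller. For $K\tau<1$ we use $E_u|B(s')-B(s)|\le2z$. Consequently

$$E_u|\hat\Delta-\Delta|\le Cz\int(K\tau)^{-1/2}\rho(d\tau)\le Czu^{-1/2}.\tag{A19}$$

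*Step 4: size-biasing.* We use the standard Doob transform [11]. For $z>0$, weighting the law of $B$ by $B(s)/z$ produces a three-dimensional Bessel process started at $z$ up to time $s$, followed by absorbed Brownian motion. Since $h_x(\Delta)=\Delta\,q(\Delta/x)$, Fubini's theorem gives

$$E_uh_x(\Delta)=z\,E_uq(\Delta_z^*/x).$$

Here $\Delta_z^*$ is the integral defining $\Delta$, evaluated on the transformed process with $s=KV(\tau_*)$. For $z=0$ both sides vanish.

Realize the Bessel processes started at $z$ and at $0$ as $|(z,0,0)+\omega|$ and $|\omega|$. They differ by at most $z$. After the switching time, drive both by the same Brownian increments until absorption. Their difference is then a martingale that does not change sign. Hence $E_u|\Delta_z^*-\Delta_0^*|\le z$.

By Brownian scaling, $\Delta_0^*$ has the law of $\sqrt K\,Z$. Since $\sqrt K/x=e^{(L_u-\ln t)/2}$, we obtain on $\Omega$

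$$E_uh_x(\Delta)=X_u\psi_v(L_u-\ln t)+O(u^2/x).$$

Now integrate over $\Omega$. By Lemma 4, the error in (A19) contributes $\tilde O(u^{-1/2})$. Lemma 5, (A17) and (A18) then prove (A16).

*Step 5: the tail.* The error in (A16) is $O(x^{-2\delta})$. Take $\lambda=1+x^{-\delta}$. By monotonicity,

$$\frac1{(\lambda-1)x}\int_x^{\lambda x}P(D>y)\,dy\ \le\ P(D>x)\ \le\ \frac\lambda{(\lambda-1)x}\int_{x/\lambda}^xP(D>y)\,dy.$$

By (A16), both bounds equal $2/x+O(x^{-1-\delta})$. This proves (11). ∎
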